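# Fully Stable Feature Attributions from Multiplicative Smoothing: The Optimal Explanation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature attribution is *stable* if no addition of further features changes the prediction. Multiplicative Smoothing (MuS), which keeps each feature with probability $\lambda$, certifies this only for additions of at most $1/(2\lambda)$ features, and it gives no bound on the size of the explanation. We determine the asymptotically exact explanation size at which the predictions of MuS can be made fully stable. For any black-box classifier with $n$ features and $m$ classes, smoothed with independent masks, we construct in polynomial time an explainable model that is stable at every input. On each unmasked input it reproduces the smoothed prediction with high probability, using an explanation of $(\kappa_m(\lambda)+o(1))n$ features. The explicit constant $\kappa_m(\lambda)$ equals $\lambda/2$ for two classes and never exceeds $1-\sqrt{1-\lambda}$. It is the same for every fixed positive confidence gap and failure probability. We prove that no model achieves a smaller constant, even with unlimited computation. We also obtain the optimal order for dependent masks, and explanations of size $O(n^{1-c})$ for data with independent features.

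## 1 Introduction

A feature attribution selects part of an input and offers it as the reason for a prediction. Such a reason is of little use if revealing more of the same input overturns it. Xue, Alur, and Wong [1] therefore call an explanation *stable* if every superset of it yields the same prediction. They seek explainable models whose explanations are both stable and concise.

Their method, Multiplicative Smoothing (MuS), averages a base classifier over random masks that keep each feature with probability $\lambda$. It certifies a relaxation of stability in which at most $1/(2\lambda)$ features are added, and it treats conciseness heuristically. Later work [2] reaches larger radii, but for most additions rather than all. To our knowledge, no efficient method was known that gives short, fully stable explanations for the smoothed predictions of an arbitrary classifier.

There is an obvious attempt: average over $N$ fixed masks and report their union. This is stable, but it reveals a fraction $1-(1-\lambda)^N$ of the input. Resolving a confidence gap $\gamma$ with failure probability $\delta$ takes $N\approx\gamma^{-2}\log(1/\delta)$ masks, so the explanation soon becomes almost the whole input.

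We show that this loss can be avoided entirely. One mask, together with a vanishing fraction of carefully selected features, certifies the average over *all* masks to any fixed precision. Our contributions are the following.

- We convert any classifier smoothed with independent masks into an explainable model that is fully stable at every input. It runs in polynomial time and matches the smoothed prediction with explanations of size $(\kappa_m(\lambda)+o(1))n$ (Theorem 3.5).
- We prove that the constant $\kappa_m(\lambda)$ is optimal for every $\lambda$ and every number of classes (Theorem 3.6).
- For arbitrary dependent masks, we trade a MuS certificate of radius $r$ for full stability with $O(n/r)$ features, which is optimal (Theorem 4.1). For independent features, we show that any $\lambda<1$ allows explanations of size $O(n^{1-c})$ (Theorem 4.2).

## 2 Overview

Section 2.1 recalls the framework of [1]. Section 2.2 poses our question and previews the answer.

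### 2.1 Explainable Models and Smoothing

Inputs lie in $\mathbb R^n$. We identify a mask $\alpha\in\{0,1\}^n$ with a subset of $[n]$, and $z\odot\alpha$ sets the features outside $\alpha$ to zero. Feature $i$ is *present* in $z$ if $z_i\ne0$. An input is *clean* if all its features are present. Unmasked data are clean whenever the masking value is reserved, as with a mask token.

An *explainable model* $\langle f,\varphi\rangle$ consists of a prediction $f:\mathbb R^n\to[m]$ and an explanation $\varphi:\mathbb R^n\to\{0,1\}^n$.

**Definition 2.1 ([1]).** The model $\langle f,\varphi\rangle$ is *stable* at $z$ if $f(z\odot\alpha)=f(z)$ for all $\alpha\supseteq\varphi(z)$.

Let $h:\mathbb R^n\to[0,1]^m$ be a base classifier that outputs class probabilities. MuS defines
$$g(x)=\mathbb E_{s\sim\mathcal D}\,h(x\odot s),\qquad \Pr[s_i=1]=\lambda\ \text{ for all } i.$$
Except in Theorem 4.1, we take $\mathcal D=\mathcal B^n(\lambda)$, which has independent coordinates. The *gap* at $x$ is the difference between the two largest coordinates of $g(x)$. With gap $\gamma$, MuS certifies the radius $r=\gamma/(2\lambda)$.

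### 2.2 The Cost of Full Stability

The smoothed classifier itself need not have short stable explanations. Suppose $h$ tests whether at least $(1-\eta)\lambda n$ features are present. For large $n$, even recovering the prediction of $g$ on a clean input then takes more than $(1-2\eta)n$ features.

We therefore build a new model that keeps the predictions of $g$ on clean inputs. As in the derandomized version of MuS, the model depends on a seed that is drawn once and may be public.

**Definition 2.2.** A random explainable model *$(k,\delta)$-explains* $g$ at $x$ if, with probability at least $1-\delta$ over the seed, it is stable at $x$, predicts the top class of $g(x)$, and has $|\varphi(x)|\le k$.

To state the optimal $k$, put
$$\psi(j)=1-\frac{(m-j)(m-j-1)}{m(m-1)},\qquad j=0,\dots,m.$$
This is the probability that a random $j$-subset of the classes meets a fixed pair. Let $\kappa_m$ be the piecewise linear function on $[0,1]$ with
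$$\kappa_m(\psi(j))=j/m,\qquad j=0,\dots,m-1.$$
Then $\lambda/2=\kappa_2(\lambda)\le\kappa_m(\lambda)\le1-\sqrt{1-\lambda}$, and the upper bound is the limit as $m\to\infty$.

**Remark 2.3 (Sketch of main result).** Fix $\lambda,\gamma\in(0,1)$ and $0<\delta<1/m$. Consider the least $k$ such that every smoothed classifier can be $(k,\delta)$-explained at all clean inputs of gap at least $\gamma$. Then
$$k=(\kappa_m(\lambda)+o(1))\,n .$$

For example, at $\lambda=1/4$ MuS certifies the addition of at most two features. Asymptotically, revealing $13.4\%$ of the features certifies every addition, for any fixed number of classes.

## 3 Stable Evaluation of Smoothed Classifiers

Section 3.1 develops tools for computing averages and sums stably. Section 3.2 applies them to MuS, and Section 3.3 gives the matching lower bound. The longer proofs are in Appendix A.

### 3.1 Technical Overview

**Definition 3.1.** A *stable procedure* assigns to each $z\in\mathbb R^n$ a value $v(z)$ and a *witness* $\omega(z)\subseteq[n]$, such that $v(z\odot\alpha)=v(z)$ for all $\alpha\supseteq\omega(z)$. Its *size* is $\max_z|\omega(z)|$. A *score* is a stable procedure with values in $[-\infty,\infty)$ whose value never increases under masking.

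Reading a fixed set of features is a stable procedure. Stable procedures also compose adaptively. If the value of the first determines which procedure runs second, the union of the two witnesses preserves both values. Finally, a nondecreasing function of several scores is a score, again with the union of the witnesses.

The advantage of scores is that their maximum needs only the witness of the winner, because masking cannot help a loser. This lets us estimate a mean while exposing only $O(1/\varepsilon)$ samples instead of $1/\varepsilon^2$. We place samples on the edges of a random network and expose only its best path.

**Lemma 3.2 (Averaging).** Let $(Z,c)$ be a random pair consisting of a score $Z$ with values in $[0,1]$ and an integer cost $c\in[0,n]$ that does not depend on the input. Let $\bar c>0$ satisfy $\mathbb Ec\le\bar c$, and let $\varepsilon,\delta\in(0,1/2]$. From $O(\varepsilon^{-3}\log(1/\delta))$ independent copies of $(Z,c)$, one can build with polynomial overhead a random $[0,1]$-valued score $\bar Z$ such that, for every $z$:

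1. $\Pr[\,|\bar Z(z)-\mathbb EZ(z)|>\varepsilon\,]\le\delta$;
2. the witness of $\bar Z$ is always a union of witnesses of copies with total cost $O(\bar c\,\varepsilon^{-1}\log(1/\delta))$.

To see why this saving matters, consider a sum of $n$ terms of magnitude $n^{-1/2}$, one per feature. Sampling a fraction $\rho$ of the terms gives an unbiased estimate with standard deviation about $\rho^{-1/2}$. Ordinary averaging needs $1/\rho$ samples and so exposes order $n$ features. Lemma 3.2 exposes about $\rho^{-1/2}$ samples, hence about $\sqrt\rho\,n$ features.

Our next tool extends this gain to interactions of any fixed order. An array $A_z(i_1,\dots,i_d)$, indexed by $[n]^d$, is *local* if each entry depends only on $z_{i_1},\dots,z_{i_d}$. For $I\subseteq[d]$, let $A_z^I$ be the array obtained by summing over the index slots outside $I$. In particular, $A_z^\emptyset$ is the total sum. We call $A$ *$R$-bounded* at $x$ if $\|A_x^I\|^2\le R$ for every $I$, where $\|\cdot\|$ is the Euclidean norm of the entries.

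**Lemma 3.3 (Summation).** For each $d\ge1$ there are constants $R_0(d)$ and $C_d=2^{O(d)}$ with the following property. For every $R\ge R_0(d)$ and every local array $A$ of order $d$, there is a random stable procedure of size at most $n/R+R^{C_d}$, running in time $\mathrm{poly}(n^d,R^{C_d})$. At every clean $x$ where $A$ is $R$-bounded, it returns $A_x^\emptyset$ to within $1/R$ with probability at least $1-1/R$.

### 3.2 Certifying Full Stability

A smoothed classifier may involve interactions among $\Theta(n)$ features, so Lemma 3.3 does not apply to it directly. We first read a random set $b$ that is slightly denser than a MuS mask. The smoothed probabilities can then be extrapolated from finite differences of bounded order at $b$. These differences form local arrays, and the randomness of $b$ makes the arrays bounded. No assumption on $h$ or on the data distribution is needed.

**Theorem 3.4 (One mask suffices).** Fix $m$, $0<\lambda<\beta<1$, and $\varepsilon,\delta,\eta\in(0,1)$, and let $n$ be sufficiently large. There is a random stable procedure, using $\mathrm{poly}(n)$ time and calls to $h$, whose seed consists of a set $b\sim\mathcal B^n(\beta)$ and independent further randomness, such that for every $h$:

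1. its witness at every $z$ is $b\cup e(z)$, where $|e(z)|\le\eta n$;
2. at every clean $x$, with probability at least $1-\delta$, it returns all coordinates of $g(x)$ to within $\varepsilon$.

Thus $(\lambda+o(1))n$ features stabilize an estimate of the whole probability vector. If only the class must be stable, competing classes can share the cost of $b$.

**Theorem 3.5 (Full stability).** Fix $m\ge2$ and $\lambda,\gamma,\delta,\eta\in(0,1)$, and let $n$ be sufficiently large. For every $h$ there is a random explainable model, using $\mathrm{poly}(n)$ time and black-box calls to $h$, that

1. is stable at every $z\in\mathbb R^n$, for every seed;
2. $\big((\kappa_m(\lambda)+\eta)n,\ \delta\big)$-explains $g$ at every clean input of gap at least $\gamma$.

*Proof.* Choose $\beta\in(\lambda,1)$ with $\kappa_m(\beta)\le\kappa_m(\lambda)+\eta/3$. Independently for each feature $i$, round $m\kappa_m(\beta)$ at random to an adjacent integer $X_i$, preserving its mean. Assign $i$ to a uniformly random set of $X_i$ classes, and let $b_y$ be the set of features assigned to class $y$. By the definition of $\kappa_m$ we have $\mathbb E\psi(X_i)=\beta$, so
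$$b_y\sim\mathcal B^n(\kappa_m(\beta)),\qquad b_y\cup b_{y'}\sim\mathcal B^n(\beta)\quad(y\ne y').$$

For each unordered pair $\{y,y'\}$, apply Theorem 3.4 with $b=b_y\cup b_{y'}$, precision $\gamma/3$, failure probability $\delta/(2m)$, and $|e_{yy'}(z)|\le\eta n/(3m)$. The class with the larger estimate wins the *duel* between $y$ and $y'$, with ties broken by index.

Call $y$ *eligible* at $z$ if all features of $b_y$ are present. Call it the *champion* if it is eligible and wins its duel against every other eligible class. There is at most one champion. If $y$ is the champion, set
$$f(z)=y,\qquad\varphi(z)=b_y\cup\bigcup_{y'\ne y}e_{yy'}(z).$$
If there is none, set $f(z)=1$ and $\varphi(z)=[n]$, which is trivially stable.

Suppose $y$ is the champion at $z$, and let $\alpha\supseteq\varphi(z)$. Then $y$ is eligible at $z\odot\alpha$. If $y'$ is also eligible there, then $b_{y'}\subseteq\alpha$ and $y'$ was eligible at $z$. Hence $\alpha$ contains the whole witness of their duel, and $y$ still wins it. This proves item 1.

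At a clean input, every class is eligible. If the gap is at least $\gamma$, the top class of $g$ wins all its duels with probability at least $1-\delta/2$. By Hoeffding's inequality, $|b_y|\le(\kappa_m(\beta)+\eta/3)n$ with probability $1-o(1)$. This proves item 2. ∎

Stability here is deterministic, and it holds against an adversary who knows the seed. Only agreement with $g$ and the size bound are probabilistic. Since supersets of stable explanations are stable, the features chosen by any other attribution method may be added freely.

### 3.3 A Matching Lower Bound

**Theorem 3.6 (Optimality).** Fix $m\ge2$, $\lambda,\gamma,\eta\in(0,1)$, and $\delta<1/m$. For all sufficiently large $n$, there are a base classifier $h$ and a finite set of clean inputs, each of gap at least $\gamma$, with the following property. If a random explainable model $(k,\delta)$-explains $g$ at each of these inputs, then
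$$k\ge(\kappa_m(\lambda)-\eta)\,n .$$

The model may know $h$ completely and use unlimited computation. In the hard instance, the class is a secret shared among the features. We show that the explanations of any two classes must jointly cover enough features to reconstruct it.

## 4 Further Trade-Offs

Our tools answer two more questions about smoothing.

**(Q1) What if the masks are dependent?** The Lipschitz guarantee of [1] needs only the marginals of $\mathcal D$. That paper uses this freedom to define a distribution $\mathcal L_{qv}(\lambda)$ supported on only $q$ masks.

**Theorem 4.1.** Let $\gamma\in(0,1]$, $\delta\in(0,1)$, and $r=\gamma/(2\lambda)$.

1. For every $h$ and every $\mathcal D$ with marginals $\lambda$, there is a random explainable model using $O(\gamma^{-3}\log(m/\delta))$ calls to $h$. For every seed and input, it is stable and has $|\varphi|=O\big((n/r)\log(m/\delta)\big)$. At every clean input of gap at least $\gamma$, it agrees with $g$ with probability at least $1-\delta$.
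2. Suppose $q=1/\lambda$ is an even divisor of $n$ and $r$ is an integer. There are $h$ and $v$ such that, for $\mathcal D=\mathcal L_{qv}(\lambda)$, any model that $(k,\delta)$-explains $g$ at all clean inputs of gap $\gamma$ has $k\ge(1-2\delta)n/(8r)$.

The choice of noise therefore matters for full stability, although it does not affect the Lipschitz bound. At $r=1$ and $\delta=1/4$, the structured noise can require $n/16$ features however small $\lambda$ is. Independent masks with the same $\lambda$ and gap require only $(\lambda/2+o(1))n$ for two classes.

**(Q2) Can mild smoothing give very short explanations?** By Theorem 3.6 it cannot in general. It can when the features are independent.

**Theorem 4.2.** Fix $m$ and $\lambda,\gamma,\delta\in(0,1)$. There is $c>0$ such that the following holds for every measurable $h$ and every product distribution $\mu$ on clean inputs. There is a random explainable model that uses $\mathrm{poly}(n)$ time, calls to $h$, and unlabeled samples from $\mu$. For every seed and input, it is stable and has $|\varphi|=O(n^{1-c})$. The probability, over the seed and $x\sim\mu$, that the gap is at least $\gamma$ and the model disagrees with $g$ is at most $\delta$.

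## 5 Related Works

The framework and MuS are due to [1], and random masking was used earlier for certified robustness [3]. Jin et al. [2] certify the fraction of additions that preserve a prediction. EnsembleSHAP [4] certifies that attributions for masking ensembles detect adversarially modified features. Sufficiency guarantees for explanations are studied in [5, 6], and the complexity of reasons that survive further disclosure in [7].

Several ingredients of our proofs have precedents.

- The invariance of a maximum under deletion of losing candidates underlies the critical sets of PointNet [8].
- Lemma 3.2 is a form of probability amplification by monotone networks [9, 10].
- O'Donnell and Wimmer [11] approximate majority by DNFs of width $O(\sqrt n)$, which is the first-order phenomenon behind Lemma 3.3 and Theorem 4.2. Recent results give narrow DNF and decision-list approximations under bounded total influence [12, 13], an assumption we do not make.
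- Our extrapolation polynomial resembles the analytic methods of lossy population recovery [14].
- Sharing a witness between rivals is the idea of non-clashing teaching [15].
- The lower bound combines Shamir's secret sharing [16] with the Cauchy–Schwarz method of [17, 18], as in leakage-resilient secret sharing [19].

## 6 Conclusion

The predictions of any classifier smoothed with independent masks can be given fully stable explanations in polynomial time. The optimal fraction of features is exactly $\kappa_m(\lambda)$, and the loss in accuracy relative to MuS is confined to an arbitrarily small probability and to inputs of arbitrarily small gap.

These results are asymptotic. The constants and polynomial degrees are large, and we do not claim a practical method at $n=64$. Agreement with $g$ is guaranteed only on clean inputs, and the lower bound uses a large feature alphabet. Stability also does not make an explanation meaningful to a person. In Theorem 3.5 most selected features are random, and the selection pattern encodes the class, a known concern for learned explanations [20]. Theorem 3.4 avoids the class-specific sets at an asymptotic cost of at most a factor of two.

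## A Proofs

Running times count arithmetic operations and evaluations of the given functions. We use the biased Fourier and Efron–Stein decompositions as in [21, Chapter 8].

### A.1 Proofs of Main Results

#### A.1.1 Proof of Lemma 3.2

Put $K=\lceil128/\varepsilon\rceil$, $L=32K$, and $W=2LK$. Take layers $0,\dots,L$ with $W$ vertices each, and designate $K$ vertices of layer $0$ as sources. Each vertex outside the last layer has two outgoing edges, whose heads are independent and uniform in the next layer.

Each edge $e$ receives an independent copy $(Z_e,c_e)$ and an independent $U_e$ uniform on $[-1,1]$. Its *capacity* at $z$ is $Z_e(z)+U_e$. A path from a source to the last layer is *admissible* if its total cost is at most $64L\bar c$.

Let $B(z)$ be the maximum, over admissible paths, of the smallest capacity on the path, clipped to $[0,1]$. It is $0$ if there is no admissible path. Dynamic programming over vertices and costs computes it.

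As the witness, take the union of the witnesses on an optimal path. Masking cannot increase any capacity, and a mask containing this union preserves the capacities on that path. Hence $B$ is a score.

Fix $z$ and let $\bar z=\mathbb EZ(z)$. For $t\in[0,1]$, call an edge *open* if its capacity is at least $t$. Edges are open independently with probability $(1+\bar z-t)/2$.

**Upper tail.** Take $t=\bar z$. The number of vertices reached in each layer by open paths is stochastically dominated by the population of $K$ branching processes with offspring distribution $\mathrm{Bin}(2,1/2)$. The survival probabilities of one such process satisfy $p_0=1$ and $p_{l+1}=p_l-p_l^2/4$. So $1/p_{l+1}\ge1/p_l+1/4$ and $p_L\le4/L$. Thus $\Pr[B(z)>\bar z]\le4K/L=1/8$.

**Lower tail.** We may assume $t=\bar z-\varepsilon\ge0$. Put $\theta=1+\varepsilon$. For each vertex in layer $l$, count the open paths that reach it from the sources. Let $N_l$ be the sum of these counts and $Q_l$ the sum of their squares. Conditionally on the network up to layer $l$,
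$$\mathbb EN_{l+1}=\theta N_l,\qquad \operatorname{Var}N_{l+1}\le Q_l/2,\qquad \mathbb EQ_{l+1}\le\theta Q_l+\theta^2N_l^2/W .$$
The last bound holds because distinct edges share a head with probability $1/W$.

Set $a_l=\mathbb EN_l^2/(K\theta^l)^2$ and $b_l=\mathbb EQ_l/(K\theta^l)^2$. Then $a_0=1$, $b_0=1/K$, and
$$a_{l+1}\le a_l+b_l/2,\qquad b_{l+1}\le b_l/\theta+a_l/W.$$
Suppose $l<L$ and $a_0,\dots,a_l\le2$. Since $\sum_{i\ge0}\theta^{-i}\le2/\varepsilon$,
$$a_{l+1}\le1+\frac1\varepsilon\Big(\frac1K+\frac{2L}W\Big)\le1+\frac1{64}.$$
By induction this holds for $a_L$. Chebyshev's inequality gives $N_L>K\theta^L/2$ with probability at least $15/16$.

There are $K2^L$ full paths. For each of them,
$$\mathbb E[\text{cost}\cdot\mathbf 1_{\text{open}}]\le L\bar c\,(\theta/2)^{L-1}.$$
The expected number of open inadmissible paths is therefore at most $K\theta^L/32$. With probability at least $15/16$, there are fewer than $K\theta^L/2$ of them. So an open admissible path exists with probability at least $7/8$, and then $B(z)\ge\bar z-\varepsilon$.

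Thus $B(z)$ is within $\varepsilon$ of $\bar z$ with probability at least $3/4$. Let $\bar Z$ be the median of $O(\log(1/\delta))$ independent copies of $B$. Hoeffding's inequality gives item 1, and admissibility gives item 2. Each network has $2LW=O(\varepsilon^{-3})$ edges. ∎

#### A.1.2 Proof of Lemma 3.3

Throughout, $R$ is sufficiently large in terms of $d$. Put
$$\rho_j=R^{-32^j},\qquad\sigma_j^2=(\rho_1\cdots\rho_j)^{-1},\qquad\tau=\sigma_d^{-2}.$$
The procedure is defined on all inputs. We analyze its accuracy at a fixed clean $x$ where $A$ is $R$-bounded, and we omit the subscript $x$.

For $l\in I$, let $A^I_{l,i}$ be the slice of $A^I$ whose index in slot $l$ is $i$. Call $(l,i)$ *heavy* if $\|A^I_{l,i}\|^2>\tau$ for some $I\ni l$. There are at most $d2^dR/\tau$ heavy pairs.

**Step 1: selecting the heavy features stably.** Draw independent vectors $\pi^1,\dots,\pi^d$ with independent entries, each equal to $R^3$ with probability $R^{-3}$ and to $0$ otherwise. Let $P$ be the union of their supports. If $|P|>n/(2R)$, the whole procedure returns $0$ with an empty witness. This has probability at most $2d/R^2$.

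Let $\tilde A_z^I$ be obtained from $A_z$ by summing each slot $l\notin I$ against the weights $\pi^l$. An entry of $\tilde A^I_z$ depends only on $z_P$ and on $z$ at the entry's own indices. Put
$$\Gamma=R^6/\tau,\qquad\Theta=4\Gamma^{d+1}/\tau,\qquad\Lambda=\lceil\Theta R^{3d+3}\rceil .$$

Give each entry of each $\tilde A_z^I$, $I\neq\emptyset$, an independent uniform number $U\in[0,1]$. *Mark* an entry of value $a$ if all its indices are present and $U<\Theta a^2$. Let $J$ consist of the indices of the first $\Lambda$ marked entries in a fixed order, or of all marked entries if there are fewer. Return $(J,z_J)$ with witness $P\cup J$.

This is stable. Under a mask containing $P\cup J$, every entry either keeps its status or becomes unmarked, and the selected entries keep their status.

We claim that, with probability $1-O_d(R^{-2})$, the set $J$ contains $i$ for every heavy $(l,i)$. Fix a heavy pair, write $w_I=\|A^I_{l,i}\|^2$, and choose $I\ni l$ maximizing $w_I\Gamma^{|I|}$. Then
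$$w_I\ge\tau\Gamma^{-d},\qquad w_{I'}\le w_I\Gamma^{-|I'\setminus I|}\quad\text{for }I'\supseteq I.$$
Write each weight as $1$ plus a centered variable of variance at most $R^3$. The terms of the resulting expansion are orthogonal, so
$$\mathbb E\|\tilde A^I_{l,i}-A^I_{l,i}\|^2\le\sum_{I'\supsetneq I}R^{3|I'\setminus I|}w_{I'}\le2^d(R^3/\Gamma)\,w_I .$$
By Markov's inequality, $\|\tilde A^I_{l,i}\|^2\ge w_I/4$ except with probability $2^{d+2}R^3/\Gamma$. When this bound holds, the slice has no marked entry with probability at most $e^{-\Theta w_I/4}\le e^{-\Gamma}$. A union bound over the heavy pairs gives failure probability $O_d(R^{-2})$.

The same expansion gives $\mathbb E\|\tilde A^I\|^2\le2^dR^{3d+1}$. Hence more than $\Lambda$ entries are marked with probability at most $4^d/R^2$. This proves the claim. For the accuracy analysis, we condition on its conclusion from now on.

**Step 2: a martingale with controlled tails.** Let $T_1,\dots,T_d$ be independent sets, where $T_j$ contains each $i\notin J$ independently with probability $\rho_j$. Let $\xi^j$ equal $1$ on $J$, $1/\rho_j$ on $T_j$, and $0$ elsewhere. Viewing $A$ as a multilinear form, set
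$$Y_j=A(\xi^1,\dots,\xi^j,\mathbf 1,\dots,\mathbf 1).$$
Then $Y_0=A^\emptyset$ and $\mathbb E[Y_j\mid T_1,\dots,T_{j-1}]=Y_{j-1}$. We show that
$$\mathbb EY_j^4\le R^3\sigma_j^4.\tag{1}$$

With $\zeta^l=\xi^l-\mathbf 1$, we have $Y_j=\sum_{I\subseteq[j]}A^I(\zeta^l:l\in I)$. The vector $\zeta^l$ vanishes on $J$. For indices outside $J$,
$$\mathbb E\,\zeta^l_a\zeta^l_b\zeta^l_c\zeta^l_e=v_l^2(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})+u_l\,\mathbf 1[a=b=c=e],$$
where $0\le v_l\le\rho_l^{-1}$ and $|u_l|\le3\rho_l^{-3}$.

Expand the fourth moment of $A^I(\zeta^l:l\in I)$ by choosing one of these four terms in each slot. We use the following consequence of repeated Cauchy–Schwarz. If every summation index occurs in exactly two arrays, then the sum of the absolute products of entries is at most the product of the arrays' norms.

If every slot uses a pairing, the sum is thus at most $\|A^I\|^4\le R^2$. The coefficients of these choices total at most $3^d\sigma_j^4$.

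Otherwise, some slot $l$ uses the last term. Fix its common index $i\notin J$, take absolute values, and bound any other fourfold equality by a pairing. The sum is at most $\sum_{i\notin J}\|A^I_{l,i}\|^4\le\tau R$. The absolute coefficients of these choices total at most $6^d\sigma_j^6$.

Since $\tau\sigma_j^2\le1$, each $I$ contributes a fourth moment of at most $2\cdot6^dR^2\sigma_j^4$. Minkowski's inequality gives $\mathbb EY_j^4\le2\cdot96^dR^2\sigma_j^4$, which proves (1).

Put $M_j=R^2\sigma_j^{4/3}$. By (1),
$$\mathbb E(|Y_j|-M_j)^+\le\mathbb EY_j^4/M_j^3\le R^{-3}.\tag{2}$$

**Step 3: nested averaging.** Treat the values $z_J$ returned in Step 1 as constants inside $A_z$. We define random scores $Z_d,\dots,Z_0$, where $Z_j$ is built for given $T_1,\dots,T_j$.

Let $Z_d(z)=A_z(\xi^1,\dots,\xi^d)$ if all features of $T_1\cup\dots\cup T_d$ are present, and let $Z_d(z)=-\infty$ otherwise. By locality, this is a score with witness $T_1\cup\dots\cup T_d$. Since $x$ is clean, $Z_d(x)=Y_d$.

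To build $Z_{j-1}$, clip $Z_j$ to $[-M_j,M_j]$, rescale it to $[0,1]$, apply Lemma 3.2, and undo the rescaling. The copies share $T_1,\dots,T_{j-1}$ and resample $T_j$ and all deeper randomness. We use precision and failure probability both equal to $1/(2M_jR^3)$.

The expected distance between $Z_{j-1}(x)$ and the conditional mean of the clipped $Z_j(x)$ is then at most $2R^{-3}$. Clipping is $1$-Lipschitz, so (2) and the martingale property give
$$\mathbb E|Z_{j-1}(x)-Y_{j-1}|\le\mathbb E|Z_j(x)-Y_j|+3R^{-3}.$$
Hence $\Pr[\,|Z_0(x)-A^\emptyset|>1/R\,]\le3d/R^2$. We return $Z_0$. The procedure is stable by composition, and its total failure probability is $O_d(R^{-2})\le1/R$.

**Step 4: the size.** Suppose the witness of $Z_j$ always has at most $k_j$ features outside $T_1\cup\dots\cup T_j$, starting from $k_d=0$. Give each copy the cost $\min(n,|T_j|+k_j)$. Item 2 of Lemma 3.2 lets us take
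$$k_{j-1}=\lfloor L_j(\rho_jn+k_j)\rfloor,\qquad L_j=R^6\sigma_j^{4/3},$$
where one factor of $R$ absorbs the constant and the logarithm. Thus $k_0\le n\sum_j\rho_jL_1\cdots L_j$. Moreover,
$$\log_R(\rho_jL_1\cdots L_j)\le6j-32^j\Big(1-\tfrac23\big(\tfrac{32}{31}\big)^2\Big)\le6j-0.289\cdot32^j\le-3 .$$
The total size is therefore at most $n/(2R)+d\Lambda+dn/R^3\le n/R+R^{C_d}$, with $C_d=O(d\,32^d)$. The construction uses $R^{O(32^d)}$ copies of $Z_d$, which gives the running time. ∎

#### A.1.3 Proof of Theorem 3.4

We treat one class $y$, with failure probability $\delta/m$ and extra witness size $\eta n/m$. Combining the $m$ procedures, with the same $b$, then proves the theorem.

For $u\in\{0,1\}^n$, put
$$G_z(u)=\mathbb E_{s\sim\mathcal B^n(\lambda/\beta)}\,h_y(z\odot u\odot s).$$
Fix a clean $x$ and write $G=G_x$. Then $\mathbb E_bG(b)=g_y(x)$.

Let $\hat H(S)$ be the $\lambda$-biased Fourier coefficients of $u\mapsto h_y(x\odot u)$, so that $\sum_S\hat H(S)^2\le1$. For one coordinate,
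$$\mathbb E_{s_i}\frac{u_is_i-\lambda}{\sqrt{\lambda(1-\lambda)}}=\sqrt\nu\,\frac{u_i-\beta}{\sqrt{\beta(1-\beta)}},\qquad\nu=\frac{\lambda(1-\beta)}{\beta(1-\lambda)}<1 .$$
The $\beta$-biased coefficients of $G$ are therefore $\hat G(S)=\nu^{|S|/2}\hat H(S)$.

Let $\Delta_i$ subtract from a function its $\beta$-biased average over coordinate $i$, and let $\mathcal N=\sum_i\Delta_i$. The operator $\Delta_i$ keeps exactly the Fourier terms containing $i$, and $\mathcal N$ multiplies the term $S$ by $|S|$.

**Extrapolation.** For $d\ge1$, consider
$$Q(t)=1-\Big(\frac{\nu-t}{1-t}\Big)^{d+1}=1-\Big(1-\frac{1-\nu}{1-t}\Big)^{d+1}.$$
This is a linear combination of $(1-t)^{-l}$ for $1\le l\le d+1$. Its $k$-th Taylor coefficient is therefore given, for all $k\geq0$, by a polynomial $q(k)=\sum_{j=0}^dq_jk^j$.

On the circle $|t|=\sqrt\nu$ we have $|\nu-t|=\sqrt\nu\,|1-t|$, so $|Q(t)-1|=\nu^{(d+1)/2}$. Cauchy's estimate gives
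$$(q(k)-\mathbf 1[k=0])^2\,\nu^k\le\nu^{d+1}\qquad(k\ge0).$$
By Parseval's identity,
$$\mathbb E_b\big[(q(\mathcal N)G)(b)-g_y(x)\big]^2\le\nu^{d+1}.\tag{3}$$
Choose $d$ so that the difference in (3) is at most $\varepsilon/3$ in absolute value, except with probability $\delta/(4m)$.

**Local arrays.** For $1\le j\le d$, define
$$A_{j,z}(i_1,\dots,i_j)=(\Delta_{i_1}\cdots\Delta_{i_j}G_z)(b).$$
This entry is a linear combination of values $G_z(u)$, where $u$ differs from $b$ only at $i_1,\dots,i_j$. Its absolute coefficients sum to at most $2^j$. Once $z_b$ has been read and fixed, the array is therefore local. Also,
$$(q(\mathcal N)G)(b)=q_0G(b)+\sum_{j=1}^dq_jA_{j,x}^\emptyset.\tag{4}$$

Summing a slot replaces its operator $\Delta_i$ by $\mathcal N$. Parseval's identity thus gives, for all $I\subseteq[j]$,
$$\mathbb E_b\|A_{j,x}^I\|^2=\sum_S|S|^{2j-|I|}\hat G(S)^2\le\max_{k\ge1}k^{2d}\nu^k.\tag{5}$$
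The right side does not depend on $n$, $h$, or $x$.

**The procedure.** Replace the expectation defining $G_z$ by an average over $n^{2d+3}$ masks $s$, fixed in the seed. This preserves locality. At most $(n+1)^d$ points $u$ are used. By Hoeffding's inequality, with probability $1-o(1)$ all their values at $x$ are accurate to within $n^{-d-1}$. In that case each $A^I_{j,x}$ changes by at most $2^d/n$ in norm.

Read $z_b$, which determines the first term of (4). Apply Lemma 3.3 to the $d$ approximate arrays, and combine the results according to (4). This procedure is stable by composition.

Choose a constant $R\ge\max_{j\le d}R_0(j)$ large enough for the following to hold.

- By (5) and Markov's inequality, the exact arrays are all $(R/4)$-bounded except with probability $\delta/(4m)$.
- We have $d/R\le\min(\delta,\eta)/(4m)$ and $\sum_j|q_j|/R\le\varepsilon/3$.

For large $n$, the approximate arrays are then $R$-bounded on the good events above. The total error is at most $\varepsilon$ with probability at least $1-\delta/m$. The witness always has at most $dn/R+O(1)\le\eta n/m$ features outside $b$. The running time and the number of calls are $n^{O(d)}$. ∎

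#### A.1.4 Proof of Theorem 3.6

We use the following standard inequality [17, 18]. For $\chi:\mathbb F_p\to[-1,1]$, define
$$\|\chi\|_{U^N}^{2^N}=\mathbb E_{a\in\mathbb F_p,\,w\in\mathbb F_p^N}\prod_{\omega\in\{0,1\}^N}\chi(a+\omega\cdot w).$$
If $F_1,\dots,F_N:\mathbb F_p^N\to[-1,1]$ and each $F_l$ does not depend on $w_l$, then for every $a$,
$$\Big|\mathbb E_w\,\chi(a+w_1+\dots+w_N)\prod_lF_l(w)\Big|\le\|\chi\|_{U^N}.\tag{6}$$

**The instance.** Choose $\lambda'\in(0,\lambda)$ with $\kappa_m(\lambda')\ge\kappa_m(\lambda)-\eta$. Put $t=\lceil\lambda'n\rceil$ and $N=\binom n{t-1}$, and let $p>n$ be a large prime.

For a coloring $c:\mathbb F_p\to[m]$, write $\chi_y=\mathbf 1[c=y]-1/m$. The $2^N$ points $a+\omega\cdot w$ are distinct except with probability at most $4^N/p$. A uniformly random coloring thus has $\mathbb E\|\chi_y\|_{U^N}^{2^N}\le4^N/p$. For large $p$, we can therefore fix $c$ so that
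$$\varepsilon:=\max_y\|\chi_y\|_{U^N}<m^{-N}(1/m-\delta).$$

Identify $\mathbb F_p$ with the nonzero real numbers $1,\dots,p$. For each polynomial $u$ over $\mathbb F_p$ of degree less than $t$, the input $x(u)=(u(1),\dots,u(n))$ is clean. Assign it the class $c(u(0))$.

If $z$ is a masking of some $x(u)$ with at least $t$ present features, then $u$ is determined by $z$, and we let $h(z)$ put probability one on its class. Otherwise, let $h(z)$ be uniform. At every $x(u)$, the smoothed classifier predicts $c(u(0))$ with gap $\Pr[\mathrm{Bin}(n,\lambda)\ge t]$, which is at least $\gamma$ for large $n$.

**Predictions on small masks do not determine the class.** Suppose a model $(k,\delta)$-explains $g$ at every $x(u)$. By averaging, we can fix a seed for which at least a $1-\delta$ fraction of the polynomials are *good*. Here $u$ is good if the model is stable and correct at $x(u)$, with an explanation of size at most $k$.

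Define the *pattern* of $u$ as
$$\Pi(u)=\big(f(x(u)\odot S)\big)_{|S|=t-1}\in[m]^N .$$
For each such $S$, let $v_S$ be the polynomial of degree $t-1$ that vanishes on $S$ and has $v_S(0)=1$. Replacing a uniform $u$ by $u+\sum_Sw_Sv_S$, with uniform $w$, preserves its distribution. It adds $\sum_Sw_S$ to $u(0)$, and the $S$-coordinate of the pattern does not depend on $w_S$. By (6), for every pattern $P$ and class $y$,
$$\Pr[\Pi(u)=P,\ c(u(0))=y]\ge\tfrac1m\Pr[\Pi(u)=P]-\varepsilon .$$

Suppose that for every pattern, some class had no good polynomial with that pattern. Summing over patterns, the bad fraction would be at least $1/m-m^N\varepsilon>\delta$, a contradiction. Hence there are good polynomials $u_1,\dots,u_m$, one of each class, with a common pattern $P$.

**Counting features.** Let $T_y=\varphi(x(u_y))$. If $|T_y\cup T_{y'}|<t$ for some $y\ne y'$, choose $S\supseteq T_y\cup T_{y'}$ of size $t-1$. Stability would give both $P_S=y$ and $P_S=y'$. So every pairwise union has size at least $t$.

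Let $X_i$ be the number of sets $T_y$ containing $i$. Let $\Psi$ be the piecewise linear interpolation of $\psi$, which is concave and nondecreasing on $[0,m]$. We may assume $k\le n$. Averaging over pairs of classes and applying Jensen's inequality,
$$\lambda'\le\frac tn\le\frac1n\sum_i\psi(X_i)\le\Psi\Big(\frac{mk}n\Big).$$
By the definition of $\kappa_m$, this gives $k/n\ge\kappa_m(\lambda')\ge\kappa_m(\lambda)-\eta$. ∎

### A.2 Proofs of the Further Trade-Offs

#### A.2.1 Proof of Theorem 4.1

**Upper bound.** Draw $s\sim\mathcal D$. Let $Z_y(z)=h_y(z\odot s)$ if all features of $s$ are present, and let $Z_y(z)=0$ otherwise. This is a score with witness $s$. Its cost $|s|$ has mean $\lambda n$, and $\mathbb EZ_y(x)=g_y(x)$ at clean inputs.

Apply Lemma 3.2 with precision $\gamma/3$ and failure probability $\delta/m$, using the same masks for all classes. Predict the class with the largest $\bar Z_y$, breaking ties by index, and return its witness. A mask containing this witness preserves the winning score and cannot raise the others, so the model is stable. Agreement follows from a union bound. The size is $O(\lambda n\gamma^{-1}\log(m/\delta))$, as claimed.

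**Lower bound.** Split $[n]$ into $q$ equal blocks, and let $v$ take the value $(j-1)/q$ on block $j$. By its definition in [1], $\mathcal L_{qv}(1/q)$ then keeps one uniformly random block. Let $h$ put probability one on one of two classes, according to the sign of the product of the present features.

Let $\mathcal X_\pm$ be the inputs in $\{-1,1\}^n$ with exactly $q/2\pm r$ blocks of positive product. These two sets receive opposite predictions, each with gap $2r/q=\gamma$.

Draw $x$ uniformly from $\mathcal X_+$. Choose $2r$ of its positive blocks uniformly, and flip one uniform feature in each to obtain $x'$. By symmetry, $x'$ is uniform in $\mathcal X_-$, and the reverse transition has the same form. Conditionally on either input, any given feature is flipped with probability at most
$$\frac{2r}{q/2+r}\cdot\frac qn\le\frac{4r}n .$$

With probability at least $1-2\delta$, the model is stable and correct at both inputs, with explanations of size at most $k$. In that case one of the two explanations contains a flipped feature. Otherwise, masking the flipped features would give a single input with both predictions. Hence $1-2\delta\le2k\cdot4r/n$. ∎

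#### A.2.2 Proof of Theorem 4.2

Let $\mu_i'$ be the law of $x_is_i$. The operator $(Tu)(a)=\lambda u(a)+(1-\lambda)u(0)$, from $L^2(\mu_i')$ to $L^2(\mu_i)$, preserves constants and means. It satisfies
$$\operatorname{Var}_{\mu_i}(Tu)=\lambda^2\operatorname{Var}_{\mu_i}(u)\le\lambda\operatorname{Var}_{\mu_i'}(u).$$
Smoothing is the tensor product of these operators. For each class $y$, the Efron–Stein decomposition $g_y=\sum_Sg_{y,S}$ under $\mu$ therefore satisfies
$$\sum_{|S|>d}\|g_{y,S}\|_2^2\le\lambda^{d+1}.$$
Choose a constant $d$ so that, except with probability $\delta/2$ over $x$, all $m$ truncations at degree $d$ have error at most $\gamma/4$.

For $1\le j\le d$, let $A_{j,z}(i_1,\dots,i_j)=g_{y,S}(z_S)/j!$ if $S=\{i_1,\dots,i_j\}$ has $j$ elements, and let it be $0$ otherwise. This array is local, and its total is the degree-$j$ part of $g_y$. Orthogonality gives
$$\mathbb E_x\|A^I_{j,x}\|^2=\frac{(j-|I|)!}{j!}\sum_{|S|=j}\|g_{y,S}\|_2^2\le1 .$$

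Each $g_{y,S}$, including the constant term, is an alternating sum of conditional expectations $\mathbb E[g_y\mid x_U]$ with $U\subseteq S$. Estimate these using $n^{2d+3}$ fixed samples of the remaining features and of the mask. As in A.1.3, locality is preserved, and with probability $1-o(1)$ every partial-sum array changes by $O(1/n)$.

Put $c=1/(1+\max_{j\le d}C_j)$ and $R=n^c$. By Markov's inequality, all arrays are $R$-bounded with probability $1-o(1)$. Lemma 3.3 then estimates all truncations to within $o(1)$, with probability $1-o(1)$. Its witnesses always have total size $O(n^{1-c})$.

Predict the class with the largest estimate, and return the union of the witnesses. This proves the theorem for large $n$. For the remaining bounded values of $n$, evaluate $g$ exactly and return all features. ∎
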